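# How Many Networks Can Explain the Same Consensus Snapshots?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far snapshots of a discrete-time consensus dynamics, with white Gaussian input and unknown parameters, determine a connected, unweighted network. As in the model of Zhu, Schaub, Jadbabaie and Segarra, the diffusion rates lie below the inverse of the largest Laplacian eigenvalue. If the rate is known to be constant in time, the snapshot covariance always determines the network. If the rates may vary, the largest number of networks on at most $N$ nodes with exactly the same snapshot distribution is $N^{\Theta(\log N)}$. If the rates are at most $1-\delta$ times their limit, the largest such number over all sizes is $\exp\Theta(\log^2(1/\delta))$ as $\delta\to0$. The networks in these two lower bounds have repeated eigenvalues. Finally, keeping only the ordered eigenvectors of the covariance raises the worst-case number to $2^{\Theta(N)}$, even when all eigenvalues are distinct.

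## I. Introduction

The links of a social, biological or engineered system are often hidden, while the states of its nodes can be measured. Network inference tries to recover the links from the states; see [1] for a recent review. Whatever the algorithm, it can only separate networks that produce different data distributions.

For signals generated by diffusion, earlier work falls into three groups:

- (i) Methods that leave the filter arbitrary and use only the eigenvectors of the covariance [2], [3]. Their identifiability from known zero entries is studied in [4].
- (ii) Methods that fix a one-parameter family of filters and also use the eigenvalues [5].
- (iii) Methods for consensus dynamics with unknown durations and rates [6], [7].

We study the third group. Zhu, Schaub, Jadbabaie and Segarra [7] pose three problems, in which the rates are known, unknown but constant, or unknown and time-varying. For the last one they propose OrderedSpecTemp, which keeps only the eigenvectors of the covariance and their order. They leave the joint estimation of the network and time-varying rates as an open direction. This raises two questions: whether joint estimation is possible at all, and how much can be gained over ordered eigenvectors.

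*Contributions:* We answer both questions in the worst case over connected, unweighted graphs. The table gives the largest number of such graphs that can be consistent with the same exact information.

| Information | Number of graphs | Result |
|---|---|---|
| Covariance; rate constant in time | $1$ | Theorem 1 |
| Covariance; rates at most $(1-\delta)/\lambda_N$; any size | $\exp\Theta(\log^2(1/\delta))$ as $\delta\to0$ | Theorem 2 |
| Covariance; rates below $1/\lambda_N$; at most $N$ nodes | $\exp\Theta(\log^2N)$ | Theorem 2 |
| Ordered eigenvectors; at most $N$ nodes | $\exp\Theta(N)$ | Theorem 3 |

The main result is Theorem 2. Its lower bound applies to every estimator and every sample size, and its upper bound shows that the construction is optimal up to the constant in the exponent. The construction uses repeated eigenvalues, a point discussed in Remark 3. We are not aware of earlier examples of distinct unweighted graphs that are indistinguishable in this model, or of earlier bounds on their number.

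*Paper outline:* Sections II and III give the background and the problem. Section IV treats the cases in which the graph is unique, Section V the general case, and Section VI ordered eigenvectors. Section VII concludes.

*Notation:* $\|\cdot\|_2$ is the spectral norm, $\mathbf e_u$ is a coordinate vector, and logarithms are natural. The constant $C$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, are absolute.

## II. Preliminaries

### A. Graphs and graph filters

**Laplacians.** A graph $\mathcal G$ on $\{1,\dots,N\}$ has degrees $d_u$ and Laplacian $\mathbf L=\sum_i\lambda_i\mathbf v_i\mathbf v_i^\top$, where $0=\lambda_1\le\dots\le\lambda_N=:\Lambda$. If $\mathcal G$ is unweighted with maximum degree $d$, then $d\le\Lambda\le\min(2d,N)$, and
$$L_{uu}=d_u,\qquad[\mathbf L^2]_{uu}=d_u^2+d_u.\tag{1}$$

**Entries of a filter.** Identity (1) controls the entries of any smooth function of $\mathbf L$.

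**Lemma 1.** *Let $\mathcal G$ be unweighted, and let $f$ have a $\beta$-Lipschitz derivative on $[0,\Lambda]$. For all $u\ne v$ there is $\lambda\in[0,\Lambda]$ such that*
$$\big|[f(\mathbf L)]_{uv}-f'(\lambda)L_{uv}\big|\le\beta\Lambda/2.$$

*Proof.* Let $f_1$ be the affine interpolant of $f$ at $d_u$ and $d_v$, or the tangent if they coincide. Its slope is a value of $f'$, and $|f(x)-f_1(x)|\le\frac\beta2|x-d_u||x-d_v|$. By (1), $\sum_i(\lambda_i-d_u)^2[\mathbf v_i]_u^2=d_u$. The Cauchy–Schwarz inequality then gives $|[(f-f_1)(\mathbf L)]_{uv}|\le\frac\beta2\sqrt{d_ud_v}\le\beta\Lambda/2$. ∎

### B. Discrete-time consensus dynamics

Running $\mathbf x[t]=(\mathbf I-\alpha_t\mathbf L)\mathbf x[t-1]$ for $T\ge1$ steps applies the filter
$$h(\lambda)=\prod_{t=1}^T(1-\alpha_t\lambda).$$
We call $h$ *admissible* for $\mathcal G$ if $0<\alpha_t\Lambda<1$ for all $t$. Equivalently, $h$ is a nonconstant polynomial with $h(0)=1$ whose roots are all real and larger than $\Lambda$. It has *margin* $\delta$ if, in addition, $\alpha_t\Lambda\le1-\delta$ for all $t$.

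## III. Problem formulation

We observe snapshots $\mathbf y_k=h_k(\mathbf L)\boldsymbol\xi_k$ for $k=1,\dots,M$.

### A. Assumptions

**Assumption 1 (Dynamics and input, as in [7]).** The filters $h_k$ are admissible. The inputs $\boldsymbol\xi_k\sim\mathrm N(\mathbf 0,\sigma^2\mathbf I)$ are independent and unobserved.

The matrix $\mathbf H=h_k(\mathbf L)$ is positive definite with largest eigenvalue $1$, and $\mathbf y_k$ has covariance $\sigma^2\mathbf H^2$. Knowing the law of $\mathbf y_k$ is therefore the same as knowing $\sigma$ and $\mathbf H$.

**Assumption 2 (Graphs).** All graphs are simple, connected and unweighted, with at least two nodes.

Some restriction on the weights is needed. The matrix $\mathbf I-\mathbf H$ is always a weighted Laplacian, and one step at rate $1$ on it reproduces $\mathbf H$. The synthetic experiments in [7] with unknown rates also use unweighted graphs.

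### B. Formal problem statements

A graph *explains* $\mathbf H$ if $\mathbf H=h(\mathbf L)$ for some admissible $h$.

**Problem A (Uniqueness).** Find restrictions on the filters under which at most one graph explains each $\mathbf H$.

**Problem B (Ambiguity).** Determine the growth of two quantities:

- $A(N)$, the largest number of graphs that explain one matrix of size at most $N$;
- $A_\delta$, the supremum, over matrices of all sizes, of the number of graphs that explain one matrix with margin $\delta$.

For graphs on at most $N$ nodes, the best worst-case probability of naming the graph from the exact matrix $\mathbf H$ is $1/A(N)$. It is attained by guessing uniformly among the explanations.

**Remark 1 (Related work [8], [9]).** Indistinguishable networks are known in other models. Cospectral ambiguities for partially observed state-space systems are described in [8]. Exponentially many graphs with the same law of ordered infection times are constructed in [9]. In our setting every node is observed with its label, and the graphs must share their eigenspaces while having different spectra.

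## IV. Identifiability from restricted consensus processes

Case (a) below is the setting of Problem 2 in [7]. None of the three cases needs sparsity or distinct eigenvalues.

**Theorem 1 (Uniqueness).** *Let $\mathcal G$ and $\tilde{\mathcal G}$ explain the same $\mathbf H$, with filters $h$ and $\tilde h$. Then $\mathcal G=\tilde{\mathcal G}$ in each of the following cases:*

- *(a) each filter has a constant rate, the two rates and durations being arbitrary;*
- *(b) both filters have at most two steps;*
- *(c) both filters have margin $3/4$.*

*Proof.* The function $f=\tilde h^{-1}\circ h$ is an increasing bijection from $[0,\Lambda]$ to $[0,\tilde\Lambda]$, and $\tilde{\mathbf L}=f(\mathbf L)$. Put $\psi(\lambda)=f(\lambda)/\lambda$ on $(0,\Lambda]$. We first show that in cases (a) and (b), $\psi$ is constant or strictly monotone.

In case (a), $f(\lambda)=(1-(1-\alpha\lambda)^{T/\tilde T})/\tilde\alpha$. This function vanishes at $0$ and is linear, strictly convex or strictly concave, which gives the claim.

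In case (b), suppose that $\psi$ takes a value $c$ twice. Then $h(\lambda)-\tilde h(c\lambda)$ has degree at most two and has three zeros, counting $0$. It vanishes identically, so $\psi\equiv c$. Otherwise $\psi$ is continuous and injective, hence strictly monotone.

If $\psi$ is constant, the two Laplacians are proportional and therefore equal. If not, we may assume that $\psi$ is strictly increasing, by exchanging the graphs if necessary. Fix a node $u$. By (1),
$$\sum_{i\ge2}[\mathbf v_i]_u^2\,\lambda_i(\lambda_i-d_u-1)=0,$$
and in particular $d_u+1\le\Lambda$. Let $c_u$ be the number of edges at $u$ that belong to both graphs. Since $[\tilde{\mathbf L}\mathbf L]_{uu}=\tilde d_ud_u+c_u$, we obtain
$$\sum_{i\ge2}[\mathbf v_i]_u^2\,\lambda_i(\lambda_i-d_u-1)\big(\psi(\lambda_i)-\psi(d_u+1)\big)=c_u-\tilde d_u\le0.$$
Every term on the left is nonnegative, so every term vanishes. Hence $\mathbf L^2\mathbf e_u=(d_u+1)\mathbf L\mathbf e_u$.

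A node $v$ at distance two from $u$ would have $[\mathbf L^2]_{vu}>0=L_{vu}$, so there is no such node. As $u$ was arbitrary, $\mathcal G$ is complete. It then has only one nonzero eigenvalue, and again the Laplacians are proportional and equal.

In case (c), let $g=-\log h$, $\tau=\sum_t\alpha_t$ and $\mathbf X=-\log\mathbf H=g(\mathbf L)$. On $[0,\Lambda]$ we have $\tau\le g'\le4\tau/3$ and $0\le g''\le4\tau/(9\Lambda)$. By Lemma 1, $|X_{uv}|\le2\tau/9$ on non-edges, while $7\tau/9\le|X_{uv}|\le14\tau/9$ on edges. The edges are thus exactly the pairs at which $|X_{uv}|$ is at least half of its off-diagonal maximum. This rule depends only on $\mathbf H$. ∎

**Remark 2 (Related work [5], [7]).** The line searches in [5] and [7, Remark 2] rest on the expectation that a wrong duration does not yield a valid Laplacian. For weighted graphs this can fail: under a constant rate, $\mathbf I-\mathbf H^{1/\hat T}$ is a Laplacian whenever $\hat T$ divides $T$. Theorem 1(a) gives a version that always holds. If this matrix is a positive multiple of an unweighted Laplacian, then that Laplacian is the true one.

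The bound of two steps in case (b) is sharp.

**Proposition 1 (Three steps).** *For every sufficiently large prime $q\equiv1\pmod4$, there are a $q$-regular graph and a $(q+1)$-regular graph on $2q+2$ nodes that explain the same matrix with three-step filters.*

*Proof.* Let $\mathbf S$ be the Paley conference matrix of order $q+1$. It is symmetric, has zero diagonal and entries $\pm1$ elsewhere, and satisfies $\mathbf S^2=q\mathbf I$. Let $\mathcal G$ be its classical double cover [10]: the nodes are pairs $(i,\epsilon)$ with $\epsilon=\pm1$, and $(i,\epsilon)\sim(j,\epsilon')$ when $S_{ij}=\epsilon\epsilon'$. Form $\tilde{\mathcal G}$ by adding all edges $(i,1)\sim(i,-1)$.

Write $s=\sqrt q$. On signals even in $\epsilon$, the two Laplacians agree and have eigenvalues $0$ (simple) and $q+1$. On odd signals they act as $q\mathbf I-\mathbf S$ and $(q+2)\mathbf I-\mathbf S$. In the variable $y=(\lambda-q-1)/s$, the eigenvalues $y_0=-(q+1)/s$ and $0$ stay fixed, while $\pm1-1/s$ move to $\pm1+1/s$.

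Set
$$p(y)=(2-y)(3-y)(4-y),\qquad\tilde p(y)=p(y)+y(1-y/y_0)(a+by).$$
The two conditions $\tilde p(\pm1+1/s)=p(\pm1-1/s)$ are linear in $(a,b)$. As $q\to\infty$ they tend to the nonsingular system $a\pm b=0$, so they have a solution that tends to zero. For large $q$, the cubic $\tilde p$ therefore has real roots near $2$, $3$ and $4$. As functions of $\lambda$, the filters $p/p(y_0)$ and $\tilde p/p(y_0)$ are admissible and give the same matrix. ∎

## V. Ambiguity of general consensus processes

We now allow all admissible filters, as in Problem 3 of [7].

**Theorem 2 (Size of the ambiguity).** *Under Assumptions 1 and 2, as $N\to\infty$ and $\delta\to0$ respectively,*
$$\log A(N)=\Theta(\log^2N),\qquad\log A_\delta=\Theta(\log^2(1/\delta)).$$

The two subsections prove the lower and upper bounds.

### A. Lower bound: Hide cliques near the top of the spectrum

Placing a clique on nonadjacent nodes that have identical neighborhoods shifts one eigenvalue and preserves the eigenvectors. This device is standard [11]. We need many such shifts, and every combination of them must be undone by a polynomial whose roots all remain real. The next lemma gives a sufficient condition.

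**Lemma 2.** *Let $z_1,\dots,z_m$ be distinct positive numbers, let $n\le m$ and $B>0$, and put*
$$\Pi_i=\prod_{j\ne i}\frac{\sqrt{z_i}+\sqrt{z_j}}{|\sqrt{z_i}-\sqrt{z_j}|}.$$
*Suppose that $|z_i-z_j|\ge2mB$ whenever $i\le n$ and $j\ne i$, and that*
$$4mB\sum_{i\le n}\Pi_i/z_i<1.\tag{2}$$
*Then there are monic polynomials $F_x$ of degree $m$, indexed by $x\in\{0,1\}^n$ and each with $m$ distinct negative roots, such that*
$$F_x(z_j-Bx_j)=F_0(z_j)\qquad(1\le j\le m).$$
*Here $x_j=0$ for $j>n$.*

*Proof.* Let $P(w)=\prod_j(w+\sqrt{z_j})^2$ and $Q(z)=\prod_j(z-z_j)$. Define $F_0$ by
$$F_0(w^2)=\tfrac12\big(P(w)+P(-w)\big).$$
This is the classical Chebyshev–Markov construction; see [12]. The polynomial $F_0$ is monic of degree $m$ and has positive coefficients. For $y\ge0$,
$$F_0(-y^2)=|Q(-y^2)|\cos\theta(y),\qquad\theta(y)=2\sum_j\arctan\frac{y}{\sqrt{z_j}}.\tag{3}$$

Put $\zeta_j=z_j-Bx_j$, which is positive by (2). Let $F_x=F_0+E$, where
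$$E(z)=\sum_{i\le n}\big(F_0(z_i)-F_0(\zeta_i)\big)\prod_{j\ne i}\frac{z-\zeta_j}{\zeta_i-\zeta_j}.\tag{4}$$
Then $F_x$ is monic and takes the required values. It remains to locate its roots.

Since $F_0(z_i)=\frac12P(\sqrt{z_i})=2z_i\Pi_i|Q'(z_i)|$, positivity of the coefficients gives
$$0\le F_0(z_i)-F_0(\zeta_i)\le mBF_0(z_i)/z_i=2mB\,\Pi_i|Q'(z_i)|.$$
For $i\le n$ and $z\le0$ we also have
$$\prod_{j\ne i}|\zeta_i-\zeta_j|\ge\Big(1-\frac1{2m}\Big)^m|Q'(z_i)|\ge\frac{|Q'(z_i)|}2,\qquad\prod_{j\ne i}|z-\zeta_j|\le\frac{|Q(z)|}{z_i}.$$
Together with (2), these bounds show that $|E(z)|<|Q(z)|$ for all $z\le0$.

The angle $\theta$ increases from $0$ to $m\pi$. By (3), $F_x$ has sign $(-1)^l$ at the point $-y^2$ where $\theta(y)=l\pi$, for $l=0,\dots,m-1$. It has sign $(-1)^m$ near $-\infty$. Hence it has $m$ distinct negative roots. ∎

To use the lemma, we need a graph with few distinct eigenvalues in which the movable ones are well isolated. We space them geometrically below the top of the spectrum, borrowing the spacing from Newman's rational approximation of $|x|$ [13].

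**Proposition 2 (Construction).** *Let $\kappa$ be a sufficiently large integer, and let $n=\kappa^2$ and $B=2^{30\kappa}$. There are $2^n$ pairwise non-isomorphic graphs on at most $2B^{14}$ nodes that explain the same matrix. Their filters have a common number of steps $T\le3n+6$ and have margin $1/(4B^3)$.*

*Proof.* **Step 1: The graphs.** Put
$$r=2B^7,\qquad z_i=\lceil B^4e^{i/\kappa}\rceil,\qquad b_i=B^7-z_i,\qquad b=r-B^5-nB,$$
for $1\le i\le n$. Then $B^4\le z_i\le2e^\kappa B^4$, and consecutive $z_i$ differ by at least $B^4/\kappa-1$.

Take a set $W$ of $B^7$ hubs, and attach $b$ private leaves to each hub. For each $i$, take a set $U_i$ of $B$ nodes and a set $Y_i$ of $b_i$ nodes, and join every node of $U_i$ to every node of $W\cup Y_i$. The resulting graph $\mathcal G_0$ is connected and has at most $B^7(1+b+n)\le2B^{14}$ nodes. The hubs have degree $D=r-B^5$, and the nodes of $U_i$ have degree $D_i=r-z_i$.

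For $x\in\{0,1\}^n$, form $\mathcal G_x$ by turning $U_i$ into a clique whenever $x_i=1$. The set of degrees determines $x$, so these graphs are pairwise non-isomorphic. Let $\mathbf P_i$ be the projector onto the zero-sum vectors supported on $U_i$. Then
$$\mathbf L_0\mathbf P_i=D_i\mathbf P_i,\qquad\mathbf L_x=\mathbf L_0+B\sum_ix_i\mathbf P_i.\tag{5}$$

**Step 2: The spectrum.** The orthogonal complement of the ranges of the $\mathbf P_i$ splits into the following invariant subspaces of $\mathbf L_0$:

- Zero-sum vectors on one set $Y_i$. The eigenvalue is $B$.
- Zero-sum vectors on the leaves of one hub. The eigenvalue is $1$.
- Vectors on the hubs and leaves that are constant on the leaves of each hub and sum to zero both on the hubs and on the leaves. The eigenvalues are the two eigenvalues of $\begin{pmatrix}D&-b\\-1&1\end{pmatrix}$, which are at most $D+1$.
- The space $\mathcal V$ of vectors that are constant on $W$, on the set of all leaves, and on each $U_i$ and each $Y_i$. It has dimension $2n+2$.

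Thus $\mathbf L_0$ has $m\le3n+6$ distinct eigenvalues.

Consider an eigenvector in $\mathcal V$ with eigenvalue $\lambda\ge r-B^5/4$. Let it take the value $w$ on $W$ and $u_i$ on $U_i$. Its other values are $w/(1-\lambda)$ on the leaves and $Bu_i/(B-\lambda)$ on $Y_i$. The remaining equations are
$$p_iu_i=-B^7w,\qquad p_0w=-B\sum_iu_i,$$
where
$$p_i=\lambda-D_i-\frac{Bb_i}{\lambda-B}\quad(1\le i\le n),\qquad p_0=\lambda-D-\frac b{\lambda-1}.$$
In this range of $\lambda$ we have $0\le\lambda-D_i-p_i\le B$ and $p_0\ge B^5/2$.

At most one $p_i$ can vanish, because the $D_i$ are far apart. If one did, the equations would force $w=0$, then $u_j=0$ for $j\ne i$, and then $u_i=0$. So none vanishes, $w\ne0$, and
$$\sum_{i=1}^n\frac{B^3}{p_i}=\frac{p_0}{B^5}.\tag{6}$$

The right side is at least $1/2$, so $0<p_i\le2nB^3$ for some $i$. It follows that $0<\lambda-D_i\le3nB^3$. In particular $\lambda<r$, so the right side of (6) is at most $1$. For $j\ne i$ we have $|p_j|\ge B^4/(2\kappa)$, and these terms total at most $2n\kappa/B\le1$ in absolute value. Therefore $p_i\ge B^3/2$, and
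$$\lambda\in I_i:=[D_i+B^3/2,\ D_i+3nB^3].$$
On $I_i$, the left side of (6) is strictly decreasing in $\lambda$ and the right side is increasing. Hence each $I_i$ contains at most one distinct eigenvalue.

Two facts follow. The eigenspace of $D_i$ in $\mathbf L_0$ is exactly the range of $\mathbf P_i$. Also, every eigenvalue of every $\mathbf L_x$ is at most $r-B^4/2$.

**Step 3: Separation.** We apply Lemma 2 to the $m$ numbers $r-\lambda$, where $\lambda$ runs over the distinct eigenvalues of $\mathbf L_0$. These numbers are of three kinds:

- the numbers $z_1,\dots,z_n$;
- at most one companion $z_i'$ for each $i$, with $B^3/2\le z_i-z_i'\le3nB^3$;
- numbers larger than $B^5/4$.

The separation hypothesis holds because $B^3/2\ge2mB$.

Fix $i\le n$. A number $z$ contributes the factor $\coth(\frac14|\log(z/z_i)|)$ to $\Pi_i$. If $z\in\{z_j,z_j'\}$ with $j\ne i$, then $|\log(z/z_i)|\ge|i-j|/(2\kappa)$. The logarithms of these factors sum to at most
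$$4\sum_{l\ge1}\log\coth\frac l{8\kappa}\le32\kappa\int_0^\infty\log\coth s\,ds=4\pi^2\kappa<40\kappa.$$
The companion $z_i'$ contributes at most $4z_i/(z_i-z_i')\le8z_i/B^3$. A number of the third kind has $z_i/z\le8e^\kappa/B$, so for large $\kappa$ it contributes at most $1+1/m$. Consequently $\Pi_i\le8e^{40\kappa+1}z_i/B^3$, and
$$4mB\sum_{i\le n}\Pi_i/z_i\le32mn\,e^{40\kappa+1}\,2^{-60\kappa}<1$$
for large $\kappa$, since $2^{60}>e^{41}$.

**Step 4: The filters.** Set $h_x(\lambda)=F_x(r-\lambda)/F_0(r)$. The eigenvalue $0$ does not move, so $h_x(0)=1$. All $m$ roots of $h_x$ are real and exceed $r$. Thus $h_x$ is admissible for $\mathcal G_x$, with margin $B^4/(2r)=1/(4B^3)$. By (5) and Lemma 2, $h_x(\mathbf L_x)=h_0(\mathbf L_0)$. ∎

Taking the largest $\kappa$ with $2^{420\kappa+1}\le N$, or with $2^{-90\kappa-2}\ge\delta$, proves the two lower bounds in Theorem 2.

If every snapshot on $\mathcal G_x$ uses the filter $h_x$, the joint law of the data does not depend on $x$. For every $M$, each estimator therefore succeeds with probability at most $2^{-n}$ on one of these graphs, even if it is told $\sigma$ and $T$.

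The rates on $\mathcal G_0$ need not be chosen exactly. The correction (4) depends continuously on $F_0$, and the roots of $F_x$ are simple. Hence every rate vector in an open neighborhood of that of $h_0$ can be matched on all the graphs $\mathcal G_x$. In particular, the conclusion persists when different snapshots use different rates from this neighborhood.

**Remark 3 (Distinct eigenvalues).** For ease of presentation, [7] assumes distinct eigenvalues, which the graphs $\mathcal G_x$ do not have. For weighted graphs, that assumption does not remove the obstruction. Any connected graph acquires distinct Laplacian eigenvalues under a suitable, arbitrarily small change of its existing edge weights [14]. For fixed $M$ and fixed filters, the law of the data is continuous in these weights, in total variation. So for every $M$ there are $2^n$ graphs with distinct eigenvalues, and weights arbitrarily close to $1$, on which no estimator recovers the edge set with worst-case probability above $2^{1-n}$. We do not know whether exact ambiguity occurs among unweighted graphs with distinct eigenvalues.

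### B. Upper bound: Use the analyticity of the inverse filter

The filters have arbitrarily many parameters. Nevertheless, their inverses lie close to a small number of low-dimensional linear spaces.

For $0<\delta\le1/2$, put $\ell=\log(2/\delta)$. Let $\Gamma_\delta$ be the set of functions on $[0,1]$ of the form
$$\gamma(s)=-c\sum_t\log(1-s/\rho_t),\qquad\rho_t\ge1+\delta,\quad\gamma(1)=1.$$
The following lemma adapts the classical idea of piecewise polynomial approximation on a geometric mesh [15].

**Lemma 3.** *For every integer $p\ge1$ there is a family of $\exp O(\ell^2)$ linear spaces of functions on $[0,1]$, each of dimension $O(p\ell)$, with the following property. For every $\gamma\in\Gamma_\delta$, one of these spaces contains a function $q$ such that the error $\eta(s)=s-q(\gamma(s))$ satisfies*
$$|\eta|\le\varepsilon,\qquad|\eta'|\le\varepsilon,\qquad\eta'\text{ is }\varepsilon\text{-Lipschitz},\qquad\text{where }\varepsilon=C\delta^{-5}2^{-p}.$$

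*Proof.* We have $\gamma'(s)=\sum_tc/(\rho_t-s)$. This function has mean $1$ on $[0,1]$ and varies there by a factor of at most $2/\delta$. Hence
$$\delta/2\le\gamma'\le2/\delta,\qquad0\le\gamma''\le2/\delta^2.\tag{7}$$

Fix $s\in[0,1]$ and let $\omega(s)=1+\delta-s$. On the complex disc $|\zeta-s|\le\omega(s)/3$, a termwise estimate gives
$$|\gamma'(\zeta)-\gamma'(s)|\le\gamma'(s)/2.$$
So $\gamma$ is injective on this disc. By Rouché's theorem, its image contains the open disc about $\gamma(s)$ of radius
$$R(s)=\gamma'(s)\omega(s)/6\ge\delta^2/12.$$
There the inverse $\varphi=\gamma^{-1}$ is analytic, with $|\varphi'|\le4/\delta$. Cauchy's estimate gives $|\varphi''|\le96\delta^{-3}$ within distance $R(s)/2$ of $\gamma(s)$. Within distance $R(s)/4$, the Taylor polynomial of $\varphi''$ of degree $p-1$ therefore has error at most $\varepsilon_0=192\delta^{-3}2^{-p}$.

Consider the grid on $[0,1]$ with spacing $1/\lceil96\delta^{-2}\rceil$. This spacing is at most $R(s)/8$ for all $s$. Start from $a_0=0$. Given $a_j<1$, put $s_j=\varphi(a_j)$ and let $a_{j+1}$ be the largest grid point not exceeding $a_j+R(s_j)/4$.

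Unless $a_{j+1}=1$, we have $a_{j+1}-a_j\ge R(s_j)/8$. Since $\gamma'\le\frac32\gamma'(s_j)$ on $[s_j,s_{j+1}]$, this gives $s_{j+1}-s_j\ge\omega(s_j)/72$, and so $\omega(s_{j+1})\le\frac{71}{72}\omega(s_j)$. As $\delta\le\omega\le2$, the procedure ends after at most $72\ell+1$ intervals.

There are $\exp O(\ell^2)$ grid partitions with at most this many intervals. To each one, associate the space of $C^1$ functions that are polynomials of degree at most $p+1$ on each interval. Its dimension is $O(p\ell)$.

For the partition just built, define $q$ by $q(0)=0$ and $q'(0)=\varphi'(0)$, with $q''$ equal to the Taylor polynomial above on each interval. Then $\varphi-q$ and its first two derivatives are bounded by $\varepsilon_0$, the second away from the knots. Since $\eta=(\varphi-q)\circ\gamma$, the chain rule and (7) complete the proof. ∎

**Proposition 3 (Counting explanations).** *Let $\mathbf H$ be an $N\times N$ matrix.*

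- *(a) For $0<\delta\le1/2$, at most $\exp O(\log^2(2/\delta))$ graphs explain $\mathbf H$ with margin $\delta$.*
- *(b) For $d\ge2$, at most $N\exp O(\log^2d)$ graphs of maximum degree at most $d$ explain $\mathbf H$.*

*Proof.* Let $\mathbf X=-\log\mathbf H$. Each explanation satisfies $\mathbf X=g(\mathbf L)$, where $g=-\log h$.

(a) The function $\gamma(s)=g(\Lambda s)/g(\Lambda)$ belongs to $\Gamma_\delta$. The matrix $\gamma(\mathbf L/\Lambda)=\mathbf X/\|\mathbf X\|_2=:\mathbf Z$ is the same for every explanation. Lemma 3 gives
$$\mathbf L=\Lambda q(\mathbf Z)+\Lambda\eta(\mathbf L/\Lambda).$$
Apply Lemma 1 to $f(\lambda)=\Lambda\eta(\lambda/\Lambda)$. It shows that the last term has off-diagonal entries of size at most $3\varepsilon/2$, whatever the size of the graph.

The term $\Lambda q(\mathbf Z)$ lies in one of $\exp O(\ell^2)$ linear spaces of matrices. These spaces do not depend on the explanation, and each has dimension at most some $m=O(p\ell)$. Take $p$ to be a large constant times $\ell$, rounded up. Then $m=O(\ell^2)$ and $3\varepsilon/2<1/(2m+2)$. By Lemma 4 in the Appendix, applied to the off-diagonal entries, each space accounts for at most $2^m$ graphs.

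(b) Set $\delta=c/d^2$, where $c>0$ is a small absolute constant. Choose $p=O(\ell)$ so that $\varepsilon\le\delta$.

For a given explanation, let $\mu$ be the largest eigenvalue of $\mathbf L$ not exceeding $(1-\delta)\Lambda$. Let $\mathbf P$ be the projector onto the eigenspaces with eigenvalues at most $\mu$. The number $g(\mu)$ is an eigenvalue of $\mathbf X$ and determines $\mathbf P$. There are thus at most $N$ choices for the pair $(g(\mu),\mathbf P)$.

If $\mu>0$, then $\gamma(s)=g(\mu s)/g(\mu)$ belongs to $\Gamma_\delta$. With $q$ from Lemma 3, evaluated on the range of $\mathbf P$,
$$\big\|\mathbf L-\mu\,q\big(\mathbf X/g(\mu)\big)\mathbf P-\Lambda(\mathbf I-\mathbf P)\big\|_2\le\delta\Lambda\le2c/d.$$
If $\mu=0$, the same bound holds with the middle term omitted.

Every explanation is therefore entrywise within $2c/d$ of one of $N\exp O(\ell^2)$ fixed spaces, each of dimension at most some $m=O(\ell^2)$. Since $\ell=\log(2d^2/c)$, a small enough $c$ ensures that $2c/d<1/(2m+2)$ for all $d$. Lemma 4 applies again. ∎

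Part (a), and part (b) with $d=N$, complete the proof of Theorem 2. Part (a) also shows that large ambiguity requires rates close to their limit, as in Proposition 2.

## VI. Ambiguity of ordered spectral templates

With the exact covariance as input, OrderedSpecTemp sees only the eigenvectors $\mathbf v_1,\dots,\mathbf v_N$, listed by increasing Laplacian eigenvalue. This information leaves far more candidates than the covariance does.

**Theorem 3 (Ordered eigenvectors).** *At most $4^N$ graphs on $N$ nodes share an ordered Laplacian eigenbasis. For every $n\ge1$, there are $2^n$ pairwise non-isomorphic graphs on $9n+2$ nodes that share one, and each of them has distinct eigenvalues.*

*Proof.* The integer parts of the eigenvalues form a nondecreasing sequence in $\{0,\dots,N\}$. There are $\binom{2N}N\le4^N$ such sequences. Two Laplacians with the same ordered basis and the same sequence differ by less than $1$ in spectral norm, so they are equal.

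For the construction, start from a single node $o$. At stage $i=1,\dots,n$, add a disjoint path $Y_i$ on seven nodes. Then add a pair $U_i$ of nonadjacent nodes, each joined to all nodes added before the pair. The usual rules for unions and joins [11] show that, after stage $n$, the nonconstant eigenvectors are as follows:

- the difference vector on $U_i$, with eigenvalue $c_i-2$, where $c_i=7i+2n+1$;
- the zero-sum vector that is constant on $U_i$, constant on the earlier nodes and zero elsewhere, with eigenvalue $c_i$;
- the zero-sum vector that is constant on $Y_i$, constant on the earlier nodes and zero elsewhere, with eigenvalue $2(n-i+1)$;
- six path eigenvectors on $Y_i$, with eigenvalues $2(n-i+1)+\theta_j$, where $\theta_j=2-2\cos(j\pi/7)$ for $1\le j\le6$.

Finally, attach a pendant node $o'$ to $o$. Let $\mathcal V$ be the space of zero-sum vectors that are constant on each $Y_i$ and each $U_i$. Without the pendant edge, the eigenvalues on $\mathcal V$ are $0,2,\dots,2n,c_1,\dots,c_n$, and all are simple.

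The pendant edge adds $\mathbf b\mathbf b^\top$ to the Laplacian, where $\mathbf b=\mathbf e_o-\mathbf e_{o'}\in\mathcal V$. This vector has a nonzero component along each eigenvector in $\mathcal V$. By strict interlacing, each of these eigenvalues $\mu$ moves into $(\mu,\mu+2]$ and stays below the next old one. The other eigenpairs do not change.

The numbers $\theta_1,\dots,\theta_6$ are approximately $0.198$, $0.753$, $1.555$, $2.445$, $3.247$ and $3.802$. They are distinct modulo $2$, so the $6n$ path eigenvalues are distinct. The classes of algebraic conjugates are $\{\theta_1,\theta_3,\theta_5\}$ and $\{\theta_2,\theta_4,\theta_6\}$, and the characteristic polynomial on $\mathcal V$ has rational coefficients. If it vanished at a path eigenvalue, it would vanish at two conjugates in one interval $(2l,2l+2)$ with $1\le l\le n+1$. Interlacing forbids this.

All path eigenvalues are below $2n+4<c_1-2$. Hence the spectrum is simple, and the only eigenvalue in $[c_i-2,c_i]$ is that of the difference vector on $U_i$. Adding the edge inside $U_i$ moves this eigenvalue from $c_i-2$ to $c_i$ and changes no other eigenpair. The $2^n$ choices of such edges give different spectra with the same ordered eigenvectors. ∎

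On this family, any method that sees only the exact ordered eigenvectors has worst-case success probability at most $2^{-(N-2)/9}$. The exact covariance allows success probability at least $N^{-O(\log N)}$ for all admissible filters. It allows success probability $1$ in each case of Theorem 1.

## VII. Conclusions

For connected, unweighted graphs, identifiability is lost between the second and third problems of [7]. An unknown constant rate and an unknown duration never hide the graph, whereas three time-varying steps can. In the worst case, time-varying rates leave $N^{\Theta(\log N)}$ candidates. Joint estimation of the graph and the rates can reduce the $2^{\Theta(N)}$ candidates left by ordered eigenvectors to this number, and no further.

Open questions include: (i) whether exact ambiguity occurs for unweighted graphs with distinct eigenvalues; (ii) the smallest margin that guarantees uniqueness; (iii) whether $T$ steps allow more than $2^{O(T)}$ explanations; and (iv) the ambiguity at moderate sizes, since Proposition 2 is asymptotic and its constants are very large.

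## Appendix: Binary vectors near a subspace

The proof below uses the standard maximum-volume choice of coordinates, also known as a barycentric spanner [16].

**Lemma 4.** *Let $\mathcal E\subseteq\mathbb R^K$ be a linear subspace of dimension at most $m$. At most $2^m$ vectors of $\{0,-1\}^K$ lie at $\ell_\infty$ distance less than $1/(2m+2)$ from $\mathcal E$.*

*Proof.* We may assume that the dimension is $m\ge1$. Write a basis of $\mathcal E$ as the columns of a matrix, and choose a set $J$ of $m$ rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence $\|\mathbf w\|_\infty\le m\max_{j\in J}|w_j|$ for all $\mathbf w\in\mathcal E$.

Suppose that two of the binary vectors agree on $J$. Their approximants in $\mathcal E$ differ by less than $1/(m+1)$ on $J$, and so by less than $m/(m+1)$ everywhere. The binary vectors then differ by less than $1$ in every coordinate, so they coincide. ∎
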